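# A Short Convergence Proof for the Aiyoshi–Shimizu Penalty Method for the Static Stackelberg Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note gives a short, self-contained proof of the convergence theorem of Aiyoshi and Shimizu. The follower's problem is smooth, convex and strictly feasible, with a unique solution. The joint constraint set is compact, and the leader's strictly feasible decisions are dense in the feasible ones. For separable monotone barriers on the follower's constraints, the theorem says that every accumulation point of global minimizers of the doubly penalized objective solves the Stackelberg problem, whatever the relative rates of the three penalty parameters. The proof rests on one upper bound and one sign argument. It uses no Kuhn–Tucker multipliers, and the original linear independence assumption is not needed.**

## I. Introduction and Motivation

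This note concerns the penalty method of Aiyoshi and Shimizu [1] for the static constrained Stackelberg problem

$$\min_x F(x,\hat y(x))\quad\text{subject to}\quad G(x,\hat y(x))\le 0, \tag{1}$$

where $\hat y(x)$ minimizes $f(x,\cdot)$ over

$$\mathcal Y(x)=\{y\mid g(x,y)\le 0\}.$$

The leader chooses $x\in R^N$ and the follower chooses $y\in R^n$. The objectives $F,f$ are real valued, and $G,g$ take values in $R^M,R^m$.

The method first gives the follower the barrier objective

$$p(x,y;r)=f(x,y)+r\phi(g(x,y)),\qquad r>0.$$

It then charges the leader for any departure from stationarity of $p$, by forming

$$Q(x,y;t,s,r)=F(x,y)+t\Phi(G(x,y))+r\phi(g(x,y))+s\Psi(\|\nabla_y p(x,y;r)\|).$$

The penalty functions have the following properties.

- $\phi$ and $\Phi$ are continuous interior penalty functions on the negative orthants. The values $\phi(g(x,y))$ and $\Phi(G(x,y))$ are positive wherever they are defined, and $\phi(g(x,y))\to+\infty$ as $y$ approaches the boundary of $\mathcal Y(x)$.
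- $\Psi$ is continuous and nondecreasing on $[0,\infty)$, with $\Psi(0)=0$ and $\Psi(u)>0$ for $u>0$.

Problem (1) is replaced by the one-level problem

$$\min_{(x,y)\in D}Q(x,y;t,s,r),\qquad D=\{(x,y)\mid G(x,y)<0,\ g(x,y)<0\}. \tag{2}$$

The main theorem of [1] allows the limits $t\to0$, $s\to\infty$ and $r\to0$ to be taken simultaneously. Its proof there has three ingredients:

- a barrier limit, stated without proof;
- a construction of Kuhn–Tucker multipliers, whose boundedness is shown by normalization and linear independence of the active gradients;
- a continuity theorem of Hogan [2].

Separate arguments by contradiction then give the vanishing of $\nabla_y p$ and the optimality of the limit. Later accounts of double penalty methods include [3] and [4, Theorem 8.3.1], the latter quoted in [5]. We have not been able to examine the proofs in [3], [4], so our detailed comparison is with [1].

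Here the multiplier construction is removed altogether. We take the derivative of $p$ toward a strictly feasible point of the follower. Each barrier term in this derivative either tends to zero or is eventually nonpositive, so its size never has to be estimated. The remaining work is a single upper bound on the optimal values of (2), which gives both the vanishing of $\nabla_y p$ and the optimality of the limit. No outside result beyond elementary calculus and compactness is invoked.

The ideas have precedents. The closest is Lasserre [6], who treats the logarithmic barrier on a fixed convex set. He pairs its gradient with the direction toward a Slater point and separates active from inactive constraints, in order to bound the multipliers. We use the same separation, but discard the active terms and let the Slater point vary. Discarding terms by sign is the classical way to prove sufficiency of the Kuhn–Tucker conditions [7], and sufficiency results for approximate versions of those conditions appear in [8], [9]. The first half of our lemma is the local barrier argument of Fiacco and McCormick [10]. Its second half is a standard closedness argument of the kind found in [2].

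## II. Theoretical Results

Write

$$C=\{(x,y)\mid G(x,y)\le0,\ g(x,y)\le0\},$$

$$X=\{x\mid G(x,\hat y(x))\le0\},\qquad X_0=\{x\mid G(x,\hat y(x))<0\}.$$

We impose the following assumptions of [1], with their original labels.

**i)** For each $x$, the follower has exactly one optimal solution $\hat y(x)$.

**ii)** For each $x$, $\operatorname{int}\mathcal Y(x)=\{y\mid g(x,y)<0\}$. This set is nonempty and dense in $\mathcal Y(x)$.

**iv)** $F,G,f,g$ are continuous. The gradients $\nabla_y f$ and $\nabla_y g_i$ exist and are continuous in $(x,y)$.

**v)** $C$ is compact.

**vi)** $X_0$ is nonempty and its closure is $X$.

**vii)** $\phi(g)=\sum_{i=1}^m\varphi(g_i)$, where $\varphi$ is nondecreasing and continuously differentiable on $(-\infty,0)$.

**ix)** $f$ and each $g_i$ are convex in $y$.

Two assumptions of [1] are omitted: iii), an interior condition on $\{G\le0\}$, and viii), the linear independence of the follower's active constraint gradients. As in [1], $\varphi$ need not be convex.

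By i), ii) and the continuity of $f$, the follower's solution can be recognized by comparison with interior points alone:

$$y\in\mathcal Y(x)\ \text{ and }\ f(x,y)\le f(x,z)\ \text{ for all } z\in\operatorname{int}\mathcal Y(x)\quad\Longrightarrow\quad y=\hat y(x). \tag{3}$$

Fix positive sequences $t^k\to0$, $r^k\to0$ and $s^k\to+\infty$. Abbreviate $p_k=p(\cdot,\cdot\,;r^k)$ and $Q_k=Q(\cdot,\cdot\,;t^k,s^k,r^k)$, and set

$$q=\limsup_{k\to\infty}\ \inf_D Q_k .$$

*Lemma:* Under the assumptions above, $q\le F(x,\hat y(x))$ for every $x\in X$.

*Proof:* First let $x\in X_0$. Write $\hat y=\hat y(x)$ and

$$S=\{z\in\operatorname{int}\mathcal Y(x)\mid \|z-\hat y\|\le1\}.$$

By ii), $\hat y$ lies in the closure of $S$. The function $p_k(x,\cdot)$ is continuous on the bounded set $S$. It tends to $+\infty$ at every limit point of $S$ outside $S$, since such points lie on the boundary of $\mathcal Y(x)$. Hence it has a minimizer $w^k$ on $S$. For every $z\in S$,

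$$[f(x,w^k)-f(x,\hat y)]+r^k\phi(g(x,w^k))\ \le\ f(x,z)-f(x,\hat y)+r^k\phi(g(x,z)).$$

Both terms on the left are nonnegative. Letting $k\to\infty$ and then $z\to\hat y$ shows that both tend to zero. Thus every accumulation point of the bounded sequence $\{w^k\}$ is optimal for the follower, and i) gives $w^k\to\hat y$.

For large $k$, therefore, $G(x,w^k)<0$ and $w^k$ is an interior point of $S$. So $(x,w^k)\in D$ and $\nabla_y p_k(x,w^k)=0$, which gives

$$\inf_D Q_k\le F(x,w^k)+t^k\Phi(G(x,w^k))+r^k\phi(g(x,w^k))\longrightarrow F(x,\hat y).$$

Now let $x\in X$. By vi), choose $x_j\in X_0$ with $x_j\to x$. The pairs $(x_j,\hat y(x_j))$ lie in $C$, so by v) we may assume that they converge to some $(x,y)\in C$. If $g(x,z)<0$, then for large $j$ we have $g(x_j,z)<0$ and hence $f(x_j,\hat y(x_j))\le f(x_j,z)$. Passing to the limit and using (3) gives $y=\hat y(x)$. By the first part,

$$q\le F(x_j,\hat y(x_j))\longrightarrow F(x,\hat y(x)).\qquad ■$$

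*Theorem:* Assume i), ii), iv)–vii) and ix). For each $k$, let $(x^k,y^k)$ be a global solution of (2) with parameters $(t^k,s^k,r^k)$. Then $\{(x^k,y^k)\}$ has accumulation points, and each accumulation point $(\bar x,\bar y)$ solves (1). That is, $\bar y=\hat y(\bar x)$, $\bar x\in X$, and $F(\bar x,\bar y)\le F(x,\hat y(x))$ for all $x\in X$.

*Proof:* The sequence lies in the compact set $C$, so it has accumulation points. Let $(\bar x,\bar y)\in C$ be any one of them, and pass to a subsequence converging to it.

*The Upper Bound:* Since the barrier terms are positive, the lemma gives

$$\limsup_{k\to\infty}\Big[F(x^k,y^k)+s^k\Psi(\|\nabla_y p_k(x^k,y^k)\|)\Big]\le q\le F(x,\hat y(x))\qquad\text{for all }x\in X. \tag{4}$$

Dropping the nonnegative term in $\Psi$ yields $F(\bar x,\bar y)\le F(x,\hat y(x))$ for all $x\in X$. As $X$ is nonempty and $F(x^k,y^k)$ converges, (4) also shows that the term in $\Psi$ is bounded. Since $s^k\to\infty$, and $\Psi$ is nondecreasing and positive away from zero,

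$$\nabla_y p_k(x^k,y^k)\to0. \tag{5}$$

*Feasibility of the Limit:* Fix $z$ with $g(\bar x,z)<0$. With all functions and gradients evaluated at $(x^k,y^k)$,

$$\nabla_y p_k\cdot(z-y^k)=\nabla_y f\cdot(z-y^k)+\sum_{i=1}^m r^k\varphi'(g_i)\,\nabla_y g_i\cdot(z-y^k). \tag{6}$$

Consider the $i$th term of the sum.

- If $g_i(\bar x,\bar y)<0$, the term tends to zero, because $r^k\to0$ and the other factors have finite limits.
- If $g_i(\bar x,\bar y)=0$, the term is nonpositive for large $k$. Indeed $\varphi'\ge0$, and by convexity
$$\nabla_y g_i(x^k,y^k)\cdot(z-y^k)\le g_i(x^k,z)-g_i(x^k,y^k)\longrightarrow g_i(\bar x,z)<0.$$

The left side of (6) tends to zero by (5). Hence $\nabla_y f(\bar x,\bar y)\cdot(z-\bar y)\ge0$, and convexity of $f$ gives $f(\bar x,z)\ge f(\bar x,\bar y)$. Since $z\in\operatorname{int}\mathcal Y(\bar x)$ was arbitrary, (3) gives $\bar y=\hat y(\bar x)$. Finally, $G(\bar x,\bar y)\le0$ because $(\bar x,\bar y)\in C$, so $\bar x\in X$. ■

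The theorem contains that of [1], since its assumptions are a subset of those made there. The same proof gives three further extensions.

*Remark 1:* Exact minimization in (2) is unnecessary. Inequality (4) still holds if $(x^k,y^k)\in D$ and $Q_k(x^k,y^k)\le\inf_D Q_k+\epsilon^k$ with $\epsilon^k\to0$.

*Remark 2:* Convexity was used only through the implications

$$g_i(x,z)<g_i(x,y)\ \Rightarrow\ \nabla_y g_i(x,y)\cdot(z-y)\le0,$$

$$\nabla_y f(x,y)\cdot(z-y)\ge0\ \Rightarrow\ f(x,z)\ge f(x,y).$$

The first holds when $g_i$ is quasiconvex in $y$, and the second is the definition of pseudoconvexity of $f$ in $y$ [7]. These weaker conditions can therefore replace ix), with the other assumptions retained.

*Remark 3:* Assumptions i) and ii) are needed only for $x$ in the projection of $C$ onto $R^N$, with $X$ and $X_0$ understood as subsets of that projection. Every feasible decision of the leader lies in this projection, as does every $x$ used in the proof.

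## III. An Illustrative Example

The omission of viii) already matters for the second test problem of [1]. There the leader minimizes $2x_1+2x_2-3y_1-3y_2-60$ subject to

$$x_1+x_2+y_1-2y_2-40\le0,\qquad 0\le x_1,x_2\le50,$$

and the follower minimizes $\sum_{i=1}^2(y_i-x_i+20)^2$ subject to

$$2y_i-x_i+10\le0,\qquad -10\le y_i\le20,\qquad i=1,2.$$

For $x\in[0,50]^2$, the set $\mathcal Y(x)$ is a rectangle with nonempty interior. The unique response is $\hat y_i(x)=\eta(x_i)$, where

$$\eta(u)=\min\{\max\{u-20,\,-10\},\ (u-10)/2\}.$$

The decision $x=(0,50)$ is feasible for the leader, with $\hat y(x)=(-10,20)$. At this point both $2y_2-x_2+10\le0$ and $y_2\le20$ are active, and their gradients in $y$ are parallel. Thus viii) fails at a feasible point of (1).

The present theorem, read with Remark 3, applies for any penalty functions as in Section I and vii). Only vi) needs checking. The continuous function

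$$h(x)=x_1+x_2+\eta(x_1)-2\eta(x_2)-40$$

is strictly increasing in $x_1$ and is at most $-20$ when $x_1=0$. Hence every point of the square with $h\le0$ is a limit of points of the square with $h<0$, and therefore of interior points with $h<0$. This proves vi).

The conclusion concerns global minimizers of (2). It does not account for the point $x=(25,30)$, of value $5$, reported in [1] for this problem. As is known from its later use as a benchmark, the feasible decision $x=(0,0)$ has the smaller value $0$.
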